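# Adaptive Data Depth Below the Bandit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial median of $n$ points in $\mathbb R^d$ is the data point covered by the most simplices spanned by the data. Baharav and Lai (2023) compute it by treating each point as an arm of a bandit. Up to logarithms their running time is $H=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the depth gap of point $i$, with each term capped at the cost of one exact depth computation. We show that time $\tilde O(n+H^{d/(d+2)+\gamma})$ suffices, for every fixed $d\ge2$ and $\gamma>0$ and with no assumption on the data. In the plane this is essentially $n+\sqrt H$. The caps can be retained, so the full bound never exceeds the earlier one by more than logarithmic factors. The main ingredient is an unbiased estimator of $m\le n$ depths, each with variance at most $\varepsilon^2$, that runs in time $O(n\log n+(m/\varepsilon^2)^{d/(d+2)+\gamma})$. For gaps following a power law we lower the known exponent for every parameter $0<\alpha<2$. For Gaussian samples we find the exact median in almost linear time in every fixed dimension, whereas the earlier bound is $\Omega(n^{3/2})$ in the plane.

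**Keywords:** data depth, simplicial median, multi-armed bandits, variance reduction, cuttings

## 1. Introduction and Background

The simplicial depth of Liu (1990) measures the centrality of a point by the probability that $d+1$ randomly selected data points enclose it. A deepest data point is called a simplicial median. It is an affinely equivariant analogue of the univariate median, but it is expensive to find, since each of the $n$ depths is an average over $\binom n{d+1}$ simplices.

Most points can be ruled out from rough estimates of their depths. Sampling random simplices estimates $m$ depths to accuracy $\varepsilon$ at a cost of about $m/\varepsilon^2$. In this paper we reduce that cost to roughly its $d/(d+2)$-th power, plus a near-linear term for reading the data. The running time for the median improves accordingly.

After reviewing earlier work, we fix notation and tabulate the results in Section 2. Section 3 presents the algorithm and its guarantees, an extension to the $k$ deepest points, and the estimator behind both. Section 4 treats Gaussian data, Section 5 discusses the limits of the result, and Section 6 concludes. All proofs are in Appendix A.

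### 1.1 Related Work on Data Depth

For data in general position, one depth can be computed exactly in time $O(n\log n)$ when $d=2$ (Rousseeuw and Ruts, 1996) and $O(n^{d-1})$ when $d\ge3$ (Pilz et al., 2020). The median problem was studied by Gil et al. (1992). Computing every depth solves it in time $\tilde O(n^d)$.

Bagchi et al. (2007) approximate depths additively using $\varepsilon$-approximations. Afshani et al. (2015) obtain a constant relative error, in time $\tilde O(n^{d/2+1})$ per point in general and faster for $d\le3$. Identifying the exact median typically requires errors that are polynomially small in $n$, so here the dependence on the accuracy is what matters.

### 1.2 Related Work on Multi-Armed Bandits

The closest result is Theorem 1 of Baharav and Lai (2023), which to our knowledge is the best previous instance-dependent bound for this problem. They run successive elimination (Even-Dar et al., 2006; Hillel et al., 2013), where one pull tests one point against one random simplex. Following Bagaria et al. (2021), they switch to exact computation when it becomes cheaper. We keep this outer loop.

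For unstructured bandits, order $\sum_i\Delta_i^{-2}$ pulls are in general necessary (Mannor and Tsitsiklis, 2004). A polynomial improvement therefore has to use the geometry of the problem. Correlation between arms was exploited for medoids by Baharav and Tse (2019). Baharav and Lai list correlation and spatial proximity as open directions for simplicial depth, and our estimator uses both.

### 1.3 Geometric Partitions as a Computational Tool

We rely on simplicial partitions (Matoušek, 1992) and cuttings (Matoušek, 1991; Chazelle, 1993). Several further ideas are borrowed:

- Halving a point set along a matching of low crossing number comes from Chazelle and Welzl (1989) and Matoušek et al. (1993).
- Resolving a compound predicate one test at a time is the multilevel method of range searching (Agarwal and Erickson, 1999).
- Estimating a value from a nearby one plus a sampled correction is the principle of multilevel Monte Carlo (Heinrich, 2001).

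Chen and Morin (2012) combine sampling with approximate range counting for planar majority depth. The closest technique is that of Matheny and Phillips (2021). They alternate cuttings with subsampling to build an additive-error halfspace counting structure in time $\tilde O(n+\varepsilon^{-d})$. The objects they count are given explicitly. Ours are tuples of data points, and we cannot in general afford to list even $\varepsilon^{-2}$ of them. Our recursion therefore shrinks and subdivides the factors of a product set, including the list of queries.

## 2. Problem Formulation

Fix $d\ge2$ and let $\mathcal D=(x_1,\dots,x_n)$ be a list of $n\ge d+2$ points of $\mathbb R^d$. Repeated points and other degeneracies are allowed.

**Definition 1.** The simplicial depth of $q\in\mathbb R^d$ is
$$D_n(q)=\binom n{d+1}^{-1}\sum_{i_0<\dots<i_d}\mathbf 1\{q\in\operatorname{conv}(x_{i_0},\dots,x_{i_d})\}.$$

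Write $\mu_i=D_n(x_i)$. The task is to return a maximizer of $\mu_i$ with error probability at most $\delta\in(0,1/2)$. For the analysis, order the points so that $\mu_1\ge\dots\ge\mu_n$. The gaps are $\Delta_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. Negative powers of a zero gap are $+\infty$.

We use the real RAM with unit-cost random integers. Let $\mathtt{eCost}\ge n$ bound the running time of any chosen routine that computes one depth exactly. Put
$$H=\sum_{i=1}^n\Delta_i^{-2},\qquad T=\sum_{i=1}^n\min(\Delta_i^{-2},\mathtt{eCost}).$$
The bound of Baharav and Lai is $T$ up to logarithmic factors.

Fix any $0<\gamma<2/(d+2)$ and set
$$\theta=\frac d{d+2}+\gamma,\qquad\theta'=\frac{d-1}{d+1}+\gamma,$$
so that $\theta'<\theta<1$. Implied constants may depend on $d$ and $\gamma$. In our bounds, $\tilde O$ hides a factor $(\log n)^{O(1)}\log(1/\delta)$.

### 2.1 Results and Contributions

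| | Setting | Baharav and Lai | This paper |
|---|---|---|---|
| Theorem 1 | arbitrary gaps | $T$ | $\Psi$ of (2), which is always $O(T)$ |
| Corollary 1.1 | gaps at least $\mathtt{eCost}^{-1/2}$ | $H$ | $n+H^{d/(d+2)+\gamma}$ |
| Corollary 1.2 | power law, $0<\alpha<2$ | $n^{d-(d-1)\alpha/2}$ | $n^{\xi(d,\alpha)+\eta}$, see (3) |
| Theorem 2 | deepest $k$ points | $T$ with top-$k$ gaps | $\Psi$ with top-$k$ gaps |
| Corollary 3.1 | $m$ depths to accuracy $\varepsilon$ | $m/\varepsilon^2$ | $n+(m/\varepsilon^2)^{d/(d+2)+\gamma}$ |
| Theorem 4 | planar Gaussian data | $T=\Omega(n^{3/2})$ | $n^{1+\eta}$ |

*Table 1: Running times without logarithmic factors. The constants $\gamma,\eta>0$ are arbitrarily small.*

## 3. Proposed Algorithm

Corollary 3.1 below estimates the depths of any $m\le n$ points, without bias and with variance at most $\varepsilon^2$ each. Its running time is of order
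$$\mathtt{aCost}(m,\varepsilon)=\min\Big\{n\log n+(m\varepsilon^{-2})^{\theta},\ \ m\big(n\log n+\varepsilon^{-2\theta'}\big)\Big\}.\tag{1}$$
The first option treats the points together. The second treats them separately, in one dimension less. Algorithm 1 uses this estimator in place of arm pulls.

> **Algorithm 1: Geometric Simplicial Median**
>
> 1. Let $R=\lceil\log_2\binom n{d+1}\rceil+2$ and $S_1=[n]$. Let $J$ be the least odd integer with $J\ge8\log(nR/\delta)$.
> 2. For $r=1,\dots,R$, with $\varepsilon_r=2^{-r}$ and $m_r=|S_r|$:
>    - If $m_r\,\mathtt{eCost}\le J\,\mathtt{aCost}(m_r,\varepsilon_r)$, compute the depths in $S_r$ exactly and return a deepest point.
>    - Run the estimator on $S_r$ independently $J$ times, with variance at most $\varepsilon_r^2/16$. Let $\hat\mu_i^r$ be the median of the estimates for $x_i$.
>    - Set $S_{r+1}=\{i\in S_r:\hat\mu_i^r\ge\max_{j\in S_r}\hat\mu_j^r-\varepsilon_r\}$. If only one point remains, return it.
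> 3. Return any point of $S_{R+1}$.

### 3.1 Theoretical Guarantees

**Theorem 1 (Main Result).** *For every data set, with probability at least $1-\delta$, Algorithm 1 returns a simplicial median in time $O(\Psi\log^2n\,\log(n/\delta))$, where*
$$\Psi=\min_{A\subseteq[n]}\bigg\{n+\sum_{i\in A}\min\big(n+\Delta_i^{-2\theta'},\,\mathtt{eCost}\big)+\Big(\sum_{i\notin A}\Delta_i^{-2}\Big)^{\theta}\bigg\}.\tag{2}$$
*Every run, successful or not, takes time $O(n\log n\cdot\mathtt{eCost})$.*

The algorithm knows neither the gaps nor the best set $A$. The proof is in Appendix A.1, along with that of the following special cases.

**Corollary 1.1.** *With probability at least $1-\delta$ the following hold.*

*(a) Algorithm 1 finds a simplicial median in time $\tilde O(n+H^\theta)$.*

*(b) Its running time is also $\tilde O(n+h\cdot\mathtt{eCost}+T^\theta)$, where $h=\#\{i:\Delta_i^{-2}>\mathtt{eCost}\}$.*

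*(c) Let $0<\varepsilon\le1$. Stopping after the first round with $2\varepsilon_r\le\varepsilon$ gives a point of depth at least $\mu_1-\varepsilon$ in time $\tilde O(n+(n/\varepsilon^2)^\theta)$.*

Each term in (b) is at most $T$, so Theorem 1 contains the earlier bound up to logarithms. It also enlarges the class of instances on which adaptivity helps. Let $c>0$ be fixed. The bound $T$ guarantees time $n^{d-\Omega(1)}$ when all gaps exceed $n^{-(d-1)/2+c}$. For small $\gamma$, part (a) guarantees this as soon as they exceed $n^{-(d+1)/2+c}$, a threshold smaller by a factor of $n$.

The next hypothesis includes the model of Baharav and Lai, in which the gaps have distribution function $u^\alpha$.

**Corollary 1.2.** *Let $0<\alpha<2$ and $\mathtt{eCost}=O(n^{d-1}\log n)$. Suppose the data are random and $\mathbb E\,\#\{i\ge2:\Delta_i\le u\}=O(nu^\alpha)$ uniformly in $u>0$. For every $\eta>0$ and all small enough $\gamma$, the expected running time of Algorithm 1 on its success event is $O(n^{\xi(d,\alpha)+\eta}\log(1/\delta))$, where*
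$$\xi(d,\alpha)=\max\Big\{1,\ \ d-\frac{(d+1)\alpha}2,\ \ \frac{d(4-\alpha)}{2(d+\alpha)}\Big\}\ <\ d-\frac{(d-1)\alpha}2.\tag{3}$$

The right side of (3) is the earlier exponent. Almost linear time is now reached at $\alpha=2d/(d+2)$ instead of $\alpha=2$. At $\alpha=1$, the exponent falls from $3/2$ to $1$ for $d=2$, and from $2$ to $9/8$ for $d=3$.

### 3.2 Extension to the Deepest $k$ Points

Only the elimination rule has to change when several points are wanted. Put $\Delta_i^{(k)}=\mu_i-\mu_{k+1}$ for $i\le k$ and $\Delta_i^{(k)}=\mu_k-\mu_i$ for $i>k$.

**Theorem 2 (Top-$k$ data depth).** *If $\mu_k>\mu_{k+1}$, the $k$ deepest points can be found with probability at least $1-\delta$ within the time bound of Theorem 1, with $\Delta_i^{(k)}$ in place of $\Delta_i$.*

### 3.3 Meta Algorithm

Our estimator calls itself on predicates other than containment in a simplex, so we state it for a general class.

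**Definition 2.** Let $y_0,\dots,y_p$ be variables in $\mathbb R^{\ell+1}$. For $1\le j\le\ell+1$, a *test of order $j$* is a function
$$\operatorname{sgn}\det(Ly_{i_1},\dots,Ly_{i_j})\in\{-1,0,1\},$$
where the indices are distinct and $L:\mathbb R^{\ell+1}\to\mathbb R^j$ is linear. An *orientation kernel* $K(y_0,\dots,y_p)\in\{0,1\}$ is a function of finitely many tests. It is specified by those tests and a table of values.

**Theorem 3 (Meta Algorithm).** *Fix integers $\ell,p,t\ge1$ and $\gamma>0$. Let $K$ be an orientation kernel with at most $t$ tests. Let $Q,X_1,\dots,X_p$ be nonempty lists of at most $n$ vectors of $\mathbb R^{\ell+1}$, let $m=|Q|$, and let $0<\varepsilon\le1$. In worst-case time*
$$O\big(n\log n+(m/\varepsilon^2)^{\ell/(\ell+2)+\gamma}\big)$$
*one can compute, for every $q\in Q$, an unbiased estimate with variance at most $\varepsilon^2$ of the average of $K(q,\cdot)$ over $X_1\times\dots\times X_p$.*

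**Corollary 3.1.** *For any $m\le n$ points of $\mathbb R^d$ and $0<\varepsilon\le1$, unbiased estimates of their simplicial depths, each with variance at most $\varepsilon^2$, can be computed in time $O(\mathtt{aCost}(m,\varepsilon))$.*

Here is an outline of the proof, which is given in Appendix A.4. With a work budget $W$, the target is a variance of about $mW^{-1-2/\ell}$ per query. Two steps alternate.

*Thinning* shortens every list to about $W$ entries by pairing entries that the kernel seldom distinguishes. A pair of data vectors is replaced by a random one of the two. For a pair of queries, one is kept and the other is recovered from a sampled correction. Both operations add variance of the target order.

*Cutting* addresses a test of order $\ell+1$. For a large constant $b$, it produces about $b^\ell$ subproblems in which that test remains undecided. In each of them, $\ell+1$ lists have lost a factor $b$ of their weight. Each subproblem receives budget $W/b^\ell$. The total budget is preserved, and so is the variance bound, because
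$$b^\ell\cdot b^{-2(\ell+1)}\cdot(W/b^\ell)^{-1-2/\ell}=W^{-1-2/\ell}.$$
On all other tuples the test can be replaced by tests of lower order, and induction applies.

## 4. Gaussian Data

Baharav and Lai measured running times growing like $n^{1.5}$ on planar Gaussian samples. For this distribution both bounds can be analyzed directly, without postulating a law for the gaps.

**Theorem 4.** *Let the data be independent draws from a nondegenerate Gaussian distribution on $\mathbb R^d$. Let $\eta>0$ and let $\gamma$ be small enough. With probability tending to one as $n\to\infty$:*

*(a) if $d=2$ and $\mathtt{eCost}=O(n\log n)$, then $\Psi=O(n^{1+\eta})$, while $T=\Omega(n^{3/2})$;*

*(b) if $d\ge3$, then $\Psi=O(n)$.*

## 5. Discussion

### 5.1 The Exponent

The variance $W^{-1-2/d}$ is the classical rate of stratified sampling for Lipschitz integrands in $d$ dimensions (Haber, 1966). Theorem 3 essentially attains it for a discontinuous function of $d+1$ points, each in $\mathbb R^d$.

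We do not prove that $d/(d+2)$ is optimal, and we do not improve the worst-case bound $\tilde O(n^d)$, which may persist when many points are nearly tied. The two questions are related. A unique median has $H\le n^{2d+3}$, so an exponent below $d/(2d+3)$ would beat $n^d$ on all such inputs.

### 5.2 Constants

The improvement is asymptotic for fixed $d$. Our constants grow quickly with $d$ and $1/\gamma$, whereas the bandit algorithm has small explicit constants. We have not implemented the method.

## 6. Concluding Remarks

The sum of inverse squared gaps is the natural cost of finding the simplicial median through arm pulls. With access to the coordinates, a fractional power of that sum is enough, beyond a near-linear term. Theorem 3 gives the same saving for any score that averages a predicate of the order type of boundedly many points. It remains open whether the loss $\gamma$ can be replaced by logarithmic factors, and whether a practical variant exists.

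## Appendix A. Proofs

Sections A.1 to A.3 use Corollary 3.1, which is proved independently in Sections A.4 and A.5.

### A.1 Proof of Theorem 1 and Corollary 1.1

Condition on the history before round $r$. By Chebyshev's inequality, one estimate misses $\mu_i$ by more than $\varepsilon_r/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of $J$ estimates does so with probability at most $e^{-J/8}\le\delta/(nR)$. Hence, with probability at least $1-\delta$, every computed $\hat\mu_i^r$ satisfies $|\hat\mu_i^r-\mu_i|\le\varepsilon_r/2$. Call this the success event, and assume that it occurs.

No deepest point is then eliminated. Each $i\in S_{r+1}$ satisfies
$$\mu_i\ge\hat\mu_i^r-\varepsilon_r/2\ge\hat\mu_1^r-3\varepsilon_r/2\ge\mu_1-2\varepsilon_r.\tag{4}$$
Depths are multiples of $\binom n{d+1}^{-1}>2\varepsilon_R$, so every point of $S_{R+1}$ is deepest. The output is therefore correct however the algorithm stops.

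In each executed round,
$$\Delta_i\le4\varepsilon_r\quad\text{for all }i\in S_r.\tag{5}$$
This is trivial for $r=1$. For $r>1$ and $i\ge2$ it follows from (4). It then holds for $i=1$, because $|S_r|\ge2$ and $\Delta_1$ is the smallest gap.

Round $r$ costs $O(\min\{m_r\mathtt{eCost},\,J\mathtt{aCost}(m_r,\varepsilon_r)\})$ on every run. Since $R=O(\log n)$, this proves the last assertion of the theorem. By (1), the cost is also at most $O(J\log n)$ times
$$\min\Big\{n+(m_r\varepsilon_r^{-2})^\theta,\ \ m_r\min\big(n+\varepsilon_r^{-2\theta'},\mathtt{eCost}\big)\Big\}.\tag{6}$$

Fix $A\subseteq[n]$. If at least half of $S_r$ lies outside $A$, then (5) gives $m_r\varepsilon_r^{-2}\le32\sum_{i\notin A}\Delta_i^{-2}$. Otherwise (5) bounds the second entry of (6) by $32\sum_{i\in A}\min(n+\Delta_i^{-2\theta'},\mathtt{eCost})$. So (6) is $O(\Psi)$. Summing over the rounds, with $J=O(\log(n/\delta))$, proves the theorem.

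For Corollary 1.1, take $A=\emptyset$ in (a) and $A=\{i:\Delta_i^{-2}>\mathtt{eCost}\}$ in (b). Part (c) follows from (4) and (6), since $m_r\le n$ and $\varepsilon_r\ge\varepsilon/4$ in every executed round. ∎

### A.2 Proof of Corollary 1.2

Fix a round, write $\varepsilon=\varepsilon_r$, and let $G=\#\{i\ge2:\Delta_i\le4\varepsilon\}$. If the round is executed on the success event, then $m_r\le2G$ by (5). Put $\lambda=2(d-1)/(d+1)$. Since $\varepsilon\ge n^{-O(1)}$, expression (6) is at most $n^{O(\gamma)}\cdot O(\log n)$ times
$$n+\min\big\{(G\varepsilon^{-2})^{d/(d+2)},\,Gn\big\}+G\min(\varepsilon^{-\lambda},n^{d-1}).$$
This is increasing and concave in $G$. By Jensen's inequality, its expectation is bounded, up to a constant, by its value at $G=n\varepsilon^\alpha$.

The middle term becomes $\min\{(n\varepsilon^{\alpha-2})^{d/(d+2)},\,n^2\varepsilon^\alpha\}$. The first entry decreases in $\varepsilon$ and the second increases. They agree at $\varepsilon=n^{-(d+4)/(2(d+\alpha))}$, where both equal $n^{d(4-\alpha)/(2(d+\alpha))}$.

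The last term is at most $n$ if $\alpha\ge\lambda$. Otherwise it is largest at $\varepsilon=n^{-(d+1)/2}$, where it equals $n^{d-(d+1)\alpha/2}$. Summing over the $O(\log n)$ rounds proves the time bound.

The inequality in (3) is clear for the first two entries. For the third,
$$\frac{d(4-\alpha)}{2(d+\alpha)}=2-\frac{\alpha(d+4)}{2(d+\alpha)}<2-\frac\alpha2\le d-\frac{(d-1)\alpha}2.\qquad∎$$

### A.3 Proof of Theorem 2

Run Algorithm 1 with an accepted set $B$, initially empty, and write $k'=k-|B|$. If $k'=0$ or $k'=|S_r|$, the answer is determined and we stop. If exact depths are computed, add the best $k'$ active points to $B$ and stop. Otherwise let $a$ and $a'$ be the $k'$-th and $(k'+1)$-th largest estimates. Accept $i$ if $\hat\mu_i^r>a'+\varepsilon_r$, reject it if $\hat\mu_i^r<a-\varepsilon_r$, and otherwise keep it active.

We show by induction that $B\subseteq[k]\subseteq B\cup S_r$ on the success event. Let $a_*\ge\mu_k$ be the least depth in $S_r\cap[k]$, and let $a_*'\le\mu_{k+1}$ be the greatest depth in $S_r\setminus[k]$. Then $|a-a_*|$ and $|a'-a_*'|$ are at most $\varepsilon_r/2$. An accepted point has depth above $a_*'$ and so lies in $[k]$. A rejected point has depth below $a_*$ and so does not.

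The same inequalities show that every active point with $\Delta_i^{(k)}>2\varepsilon_r$ is accepted or rejected in round $r$. Thus no point remains after round $R$, and (5) holds for the gaps $\Delta_i^{(k)}$. The cost analysis of Section A.1 applies unchanged. ∎

### A.4 Proof of Theorem 3

Choose rational constants $\beta,\kappa,\nu$ with
$$\nu>\ell,\qquad1<\beta<1+2/\nu,\qquad\kappa>1,\qquad\kappa/\beta\le\ell/(\ell+2)+\gamma.$$
In particular, $\beta<3$ and $\ell(\beta-1)<2$.

An *instance* $I$ consists of a kernel $K$ and lists $X_0=Q,X_1,\dots,X_p$ with positive integer weights $w$. Queries always have weight one. Write
$$|I|=\max_i|X_i|,\qquad m=|Q|,\qquad M=\prod_{i=1}^pw(X_i),$$
$$F_I(q)=\sum_{y_1\in X_1,\dots,y_p\in X_p}K(q,y_1,\dots,y_p)\prod_{i=1}^pw(y_i).$$
A *$V$-estimate* for $I$ is a family of random variables $\hat F(q)$, $q\in Q$, with $\mathbb E\hat F(q)=F_I(q)$ and $\operatorname{Var}\hat F(q)\le V$. No independence between queries is required. An instance with an empty list is answered trivially.

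#### Geometric tools

We use two published results. In both, the constants in the combinatorial bounds depend only on the dimension.

*Partition theorem (Matoušek, 1992).* Let $P$ be a set of $N$ points in $\mathbb R^\ell$ and let $2\le s<N$ be an integer. Then $P$ has a partition into classes with sizes in $[s,2s)$, each enclosed in a relatively open simplex, such that every hyperplane crosses $O((N/s)^{1-1/\ell})$ of the simplices. To cross a simplex means to meet it without containing it. If $N/s$ is bounded, the construction takes time $O(N)$. (For $\ell=1$, use consecutive intervals.)

*Cutting theorem (Matoušek, 1991; Chazelle, 1993).* Given $N$ weighted hyperplanes in $\mathbb R^k$ and a constant $b\ge2$, one can in time $O(N)$ cover $\mathbb R^k$ by $O(b^k)$ possibly unbounded simplices with disjoint interiors. The hyperplanes meeting any one interior carry at most a $1/b$ fraction of the weight.

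**Lemma 1 (Pairing).** *Given a sufficiently long list of $N$ vectors in $\mathbb R^{\ell+1}$, one can form at least $N/4$ disjoint pairs in time $O(N\log N)$ with the following property. For every linear functional $z$, at most $C_1N^{1-1/\nu}$ pairs $(x,x')$ have $\operatorname{sgn}z(x)\ne\operatorname{sgn}z(x')$, where $C_1\ge1$ is a constant. Given $z$, these pairs can be listed in time $O(N^{1-1/\nu})$.*

*Proof.* Rescale each nonzero vector by a positive factor so that its first nonzero coordinate is $\pm1$. This changes no sign. Sort the vectors and pair off equal ones, which no functional distinguishes. What remains is at most one zero vector and $2(\ell+1)$ sets of distinct points, each lying in an affine copy of $\mathbb R^\ell$.

Build a partition tree on each set, using a large integer constant $a$. A node with $N'>2a$ points is split by the partition theorem with $s=\lfloor N'/a\rfloor$. The depth is $O(\log N)$, so this takes time $O(N\log N)$. Pair the points within each leaf. A leaf with $k\ge2$ points gives at least $k/3$ pairs, and only a root can hold a single point. In total there are at least $(N-2\ell-3)/3\ge N/4$ pairs.

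On each affine copy, $z$ is either constant or vanishes on a hyperplane. Its sign is constant on every simplex that this hyperplane does not cross. It therefore suffices to descend into crossed simplices and inspect the leaves reached. The cost satisfies
$$G(N')\le O(a)+Ca^{1-1/\ell}\,G(2N'/a),$$
where $C$ depends only on $\ell$. Since $\nu>\ell$, we can choose $a$ with $Ca^{1-1/\ell}(2/a)^{1-1/\nu}\le1/2$. Then $G(N)=O(N^{1-1/\nu})$, which also bounds the number of pairs listed. ∎

A *cone* in $\mathbb R^j$ will mean the set of strictly positive combinations of $j$ linearly independent generators. A vector $u$ *crosses* a cone if $\langle u,\cdot\rangle$ takes both positive and negative values on it.

**Lemma 2 (Cutting a cone).** *There is $C_0=C_0(\ell)$ such that the following holds for every constant $b\ge2$ and every $2\le j\le\ell+1$. Given a cone $\tau\subset\mathbb R^j$ and $j$ weighted lists of vectors in $\mathbb R^j$, one can find in linear time at most $C_0b^{j-1}$ disjoint cones $\sigma\subseteq\tau$ whose closures cover $\tau$. Each $\sigma$ is crossed by at most a $1/b$ fraction of the weight of each list.*

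*Proof.* Normalize each list to total weight one. The affine hyperplane through the generators meets $\tau$ in a $(j-1)$-simplex, and each vector crossing $\tau$ defines a hyperplane there. Apply the cutting theorem to all these hyperplanes, with parameter $jb$. Intersect each cell with the simplex, and triangulate each full-dimensional intersection into a number of pieces bounded in terms of $j$. Take the cones over the interiors of the pieces. ∎

#### Thinning

**Lemma 3 (Thinning).** *For kernels with at most $t$ tests there are constants $C_2,N_0$ with the following property. Given $I$ and $W\ge1$, one can construct in time $O(|I|\log(2|I|))$ a random instance $I'$ with $|I'|\le\max(W,N_0)$. It has the same kernel, the same $M$, and at most $m$ queries. For any nonrandom $V$, a $V$-estimate for $I'$ computed with fresh randomness can be converted in time $O(|I|)$ into a $(V+C_2M^2mW^{-\beta})$-estimate for $I$.*

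*Proof.* Let $X_i$ be a longest list, and suppose that $N=|X_i|>\max(W,N_0)$. We describe a step that takes time $O(N\log N)$, shortens $X_i$ to at most $15N/16$ entries, and adds $O(M^2mN^{-\beta})$ to the variance. Repeating it proves the lemma, because the times and the variances for each list are dominated by geometric series.

At least $N/2$ entries of $X_i$ have weight at most $2w(X_i)/N$. Apply Lemma 1 to them to obtain at least $N/8$ pairs.

Let $Z$ be a random tuple with one entry from each list other than $X_i$, drawn independently in proportion to weight. Write $K(x,Z)$ for the value of the kernel with $x$ in position $i$. Say that $Z$ *separates* a pair $\pi=(x,x')$ if $K(x,Z)\ne K(x',Z)$, and let $\rho(\pi)$ be the probability of this event. For fixed $Z$, each test is constant or is the sign of a linear functional of $x$. Hence
$$\text{every value of $Z$ separates at most }tC_1N^{1-1/\nu}\text{ pairs},\tag{7}$$
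and these pairs can be listed in time $O(N^{1-1/\nu})$.

Let $s=\lfloor N^{1/\nu}/(16tC_1)\rfloor$, which is positive if $N_0$ is large. Draw $s$ independent copies of $Z$, and dissolve each pair that one of them separates. Its entries stay in the list, unpaired. This takes time $O(N\log N)$, and by (7) it leaves a set $\Pi$ of at least $N/16$ pairs.

A pair $\pi$ survives with probability $(1-\rho(\pi))^s$. Thus $\rho^*=\max_{\pi\in\Pi}\rho(\pi)$ satisfies $\mathbb P(\rho^*>u)\le\min(1,Ne^{-su})$. Integrating gives
$$\mathbb E\rho^*\le\frac{1+\log N}s=O(N^{-1/\nu}\log N).\tag{8}$$

*Case 1: $i\ge1$.* Independently for each $(x,x')\in\Pi$, keep one of the two entries, chosen in proportion to weight, and give it weight $w(x)+w(x')$. Call the result $I'$. Total weights are unchanged, and we use the estimate for $I'$ as the estimate for $I$.

Let $Z_0$ be the query entry of $Z$, and define
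$$g_q(x)=\mathbb E[K(x,Z)\mid Z_0=q],\qquad\rho_q(\pi)=\mathbb P(Z\text{ separates }\pi\mid Z_0=q).$$
Then $F_I(q)=M\sum_xw(x)g_q(x)/w(X_i)$. Given $\Pi$, the variable $F_{I'}(q)$ has mean $F_I(q)$ and variance
$$M^2\sum_{(x,x')\in\Pi}\frac{w(x)w(x')}{w(X_i)^2}\big(g_q(x)-g_q(x')\big)^2\le\frac{4M^2}{N^2}\sum_{\pi\in\Pi}\rho_q(\pi)^2.$$
Since $\rho$ is the average of the $m$ functions $\rho_q$, we have $\rho_q(\pi)\le m\rho^*$ on $\Pi$. By (7), $\sum_\pi\rho_q(\pi)\le tC_1N^{1-1/\nu}$. Combining these bounds with (8) gives
$$\operatorname{Var}F_{I'}(q)=O(M^2mN^{-1-2/\nu}\log N)=O(M^2mN^{-\beta}).$$
The law of total variance completes this case.

*Case 2: $i=0$, so that $N=m$.* Obtain $I'$ by deleting the query $x'$ of each pair $(x,x')\in\Pi$. Draw fresh copies $Z^1,\dots,Z^s$ of $Z$ and put
$$c(x,x')=\frac Ms\sum_{a=1}^s\big(K(x',Z^a)-K(x,Z^a)\big).$$
Only separated pairs contribute, so all these corrections can be computed in time $O(N\log N)$. Extend an estimate for $I'$ by setting $\hat F(x')=\hat F(x)+c(x,x')$.

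Given $\Pi$, the correction is independent of $\hat F(x)$. It has mean $F_I(x')-F_I(x)$ and variance at most $M^2\rho^*/s$. So $\hat F(x')$ is unbiased. By (8) and $N=m$, the added variance is
$$O(M^2N^{-2/\nu}\log N)=O(M^2mN^{-\beta}).\qquad∎$$

#### Removing one test

Let $\chi=\operatorname{sgn}\det(u_1,\dots,u_j)$, with $u_a=Ly_{i_a}$, be a test of $K$ of largest order. Suppose that $j\ge2$. Define $v\in\mathbb R^j$, as a function of the variables, by
$$\langle v,z\rangle=\det(u_1,\dots,u_{j-1},z)\quad\text{for all }z\in\mathbb R^j.$$
Then $\chi=\operatorname{sgn}\langle v,u_j\rangle$. The next lemma handles all degenerate positions.

**Lemma 4.** *For each fixed $z\ne0$ there are $O(j^2)$ tests of order less than $j$ that determine $\operatorname{sgn}\langle v,z\rangle$. Whenever $\langle v,z\rangle=0$, they also determine $\chi$.*

*Proof.* Consider a $j\times j$ determinant in which $k<j$ columns are distinct $u_a$ and the other columns are constant. If $k=0$, or if the constant columns are dependent, it is constant. Otherwise apply a linear map of determinant one that sends the constant columns to standard basis vectors, and expand along them. This shows that its sign is a test of order $k$. The observation covers $\langle v,z\rangle$ and the coordinates of $v$.

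If $v=0$, then $\chi=0$. Suppose that $v_c\ne0$ for some $c$ and that $\langle v,z\rangle=0$. Then $u_1,\dots,u_{j-1}$ form a basis of $v^\perp$, so $z=\sum_{a<j}\lambda_au_a$ with some $\lambda_a\ne0$. Placing $z$ in position $a$ gives
$$\det(u_1,\dots,z,\dots,u_{j-1},e_c)=\lambda_av_c,$$
$$\det(u_1,\dots,z,\dots,u_{j-1},u_j)=\lambda_a\langle v,u_j\rangle.$$
The signs of the left sides are constants or tests of order less than $j$. The first identity reveals the sign of every $\lambda_a$. The second, for an $a$ with $\lambda_a\ne0$, then reveals $\chi$. ∎

The *type* of a kernel is $(t_{\ell+1},\dots,t_1)$, where $t_k$ is its number of tests of order $k$. Types are well ordered lexicographically.

For a cone $\tau$ let $K_\tau=K\cdot\mathbf 1\{v\in\tau\}$. This kernel needs at most $j$ tests beyond those of $K$, one for each facet of $\tau$. Given cones $\sigma$ subdividing $\tau$ as in Lemma 2, define $K'$ by
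$$K_\tau=K'+\sum_\sigma K_\sigma\cdot\mathbf 1\{u_j\text{ crosses }\sigma\}.\tag{9}$$

**Lemma 5.** *The function $K'$ is an orientation kernel. It uses the tests of $K$ other than $\chi$, and $O(b^\ell)$ further tests of order less than $j$. Moreover, if $v\in\sigma$, then each of $u_1,\dots,u_{j-1}$ crosses $\sigma$.*

*Proof.* Add the tests of Lemma 4 for the facet normals of $\tau$ and of every $\sigma$. Also add the order-one tests $\operatorname{sgn}\langle g,u_j\rangle$ for the generators $g$ of every $\sigma$. These tests decide which of the following cases occurs.

- If $v\notin\tau$, or if $v$ lies in a cone $\sigma$ that $u_j$ crosses, then $K'=0$.
- If $v$ lies in a cone $\sigma$ that $u_j$ does not cross, the signs at the generators of $\sigma$ determine $\chi$.
- If $v\in\tau$ lies in no $\sigma$, it lies on the boundary of one. It is then orthogonal to a facet normal, and Lemma 4 determines $\chi$.

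In the last two cases $K'=K$, whose value is now determined.

If $v\in\sigma$, then $v\ne0$. Each $u_a$ with $a<j$ is therefore nonzero and orthogonal to a point of the open set $\sigma$, so it crosses $\sigma$. ∎

Given an instance with kernel $K_\tau$, let $I_\sigma$ be the instance with kernel $K_\sigma$ in which each of $X_{i_1},\dots,X_{i_j}$ is restricted to the entries $y$ such that $Ly$ crosses $\sigma$. The other lists are unchanged. By Lemma 5, the term for $\sigma$ in (9) contributes exactly $F_{I_\sigma}(q)$ if $q$ is a query of $I_\sigma$, and zero otherwise.

#### The recursion

Choose a constant $b\ge2$ so large that
$$C_0b^{-(\kappa-1)}\le\tfrac14,\qquad128\,C_0b^{\ell(\beta-1)-2}\le\tfrac12.\tag{10}$$
This choice does not depend on the type. All calls below use independent randomness.

> **Algorithm 2: $\mathtt{Estimate}(I,W)$**
>
> If all tests of $K$ have order one, compute $F_I$ exactly. Otherwise choose $\chi$ as above. Call $\mathtt{Estimate}$ on the kernel $K\cdot\mathbf 1\{v\text{ has a zero coordinate}\}$, and call $\mathtt{Cone}$ on $K_\tau$ for each of the $2^j$ open orthants $\tau$. Give every call budget $W$ and return the sum.
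>
> **$\mathtt{Cone}$, on an instance with kernel $K_\tau$ and budget $W$:**
>
> 1. Thin the instance by Lemma 3.
> 2. If $W\le4b^\ell$, evaluate the thinned instance exactly and go to step 6.
> 3. Cut $\tau$ by Lemma 2 for the lists $LX_{i_1},\dots,LX_{i_j}$. If $0\in\{i_1,\dots,i_j\}$, call a query $q$ *busy* when $Lq$ crosses more than $128C_0b^{j-2}$ of the cones. Otherwise no query is busy.
> 4. Answer the busy queries by calling $\mathtt{Cone}$ on $K_\tau$ with only those queries and with budget $W/4$.
> 5. Call $\mathtt{Estimate}$ on $K'$ with budget $W$, and $\mathtt{Cone}$ on each $I_\sigma$ with budget $W/b^{j-1}$. Answer each remaining query by summing its results according to (9).
> 6. Convert the answers back by Lemma 3.

**Lemma 6.** *For every type there are constants $A,B$ such that, for all $W\ge1$, $\mathtt{Estimate}(I,W)$ returns a $BM^2mW^{-\beta}$-estimate in time at most $A(|I|\log(2|I|)+W^\kappa)$.*

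*Proof.* We use induction on the type. If all tests have order one, group each list by the signs of its tests and total the weights in each group. There are boundedly many groups, so this gives $F_I$ exactly in linear time.

Now let $j\ge2$. Nested calls to $\mathtt{Cone}$ keep the same $K$ and change only the cone, so tests do not accumulate. By Lemmas 4 and 5, each kernel passed to $\mathtt{Estimate}$ has lost a test of order $j$ and gained boundedly many tests of lower order. These kernels have finitely many possible types, all smaller than that of $K$. The induction hypothesis therefore holds for them with common constants $A',B'$. It remains to prove the two bounds for $\mathtt{Cone}$. Note that all budgets stay at least one.

*Time.* Let $G(W)$ be the worst-case time of $\mathtt{Cone}$, excluding its own steps 1 and 6. After step 1 the instance has size $O(W)$. So the cutting, the call on $K'$, and steps 1 and 6 of the boundedly many child calls cost $O(W^\kappa)$ in total. For $W>4b^\ell$ this gives
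$$G(W)\le A''W^\kappa+G(W/4)+C_0b^{j-1}G(W/b^{j-1})$$
with a constant $A''$. For smaller $W$, $G(W)$ is bounded, and we enlarge $A''$ to cover this case. By (10), $4^{-\kappa}+C_0b^{-(j-1)(\kappa-1)}\le1/2$. Induction gives $G(W)\le2A''W^\kappa$.

*Variance.* Let $C_2$ be the constant of Lemma 3 for the kernels $K_\tau$, and put $B''=2(B'+C_2)$. Write $U=M^2mW^{-\beta}$. We show by induction on the recursion depth that $\mathtt{Cone}$ returns a $B''U$-estimate. By Lemma 3, it suffices to show that steps 2 to 5 give a $(B'+B''/2)U$-estimate for each fixed thinned instance.

Step 2 is exact. Steps 4 and 5 are unbiased by (9) and the induction hypotheses.

Suppose first that $0\in\{i_1,\dots,i_j\}$. There are at most $C_0b^{j-1}\cdot m/b$ crossings between queries and cones, so at most $m/128$ queries are busy. Since $\beta<3$, a busy query has variance at most
$$B''M^2\frac m{128}(W/4)^{-\beta}\le B''U/2.$$
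Any other query $q$ belongs to at most $128C_0b^{j-2}$ of the instances $I_\sigma$. Their parameters satisfy $M_\sigma\le Mb^{-(j-1)}$ and $m_\sigma\le m/b$. Therefore
$$\sum_{\sigma:\ q\text{ is a query of }I_\sigma}M_\sigma^2m_\sigma\le128\,C_0b^{-j-1}M^2m.\tag{11}$$

If $0\notin\{i_1,\dots,i_j\}$, there are at most $C_0b^{j-1}$ instances, each with $M_\sigma\le Mb^{-j}$ and $m_\sigma\le m$. So (11) holds in this case too.

The calls in step 5 are independent, so their variances add. By (11) and (10), a query that is not busy has variance at most
$$B'U+128\,C_0b^{-j-1+(j-1)\beta}B''U\le B'U+B''U/2,$$
because $-j-1+(j-1)\beta=(j-1)(\beta-1)-2\le\ell(\beta-1)-2$.

This proves both bounds for $\mathtt{Cone}$. Since $\mathtt{Estimate}$ adds the results of $2^j+1$ independent calls, the lemma follows. ∎

To prove Theorem 3, give every entry weight one and apply Lemma 6 with $W=\max\{1,(Bm/\varepsilon^2)^{1/\beta}\}$. Divide the output by $M$. The variance is at most $\varepsilon^2$, and the time is $O(n\log n+(m/\varepsilon^2)^{\kappa/\beta})$. ∎

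### A.5 Proof of Corollary 3.1

For $1\le k\le d+1$, let $V_k(q)$ be the fraction of index tuples in $[n]^k$ whose points have $q$ in their convex hull. The indicator that $i_0,\dots,i_d$ are distinct is $\prod_{a<c}(1-\mathbf 1\{i_a=i_c\})$. Expand this product, and note that repeating a point does not change a convex hull. We obtain
$$n(n-1)\cdots(n-d)\,D_n(q)=\sum_{k=1}^{d+1}c_kn^kV_k(q),$$
with integers $c_k$ depending only on $d$. So $D_n(q)$ is a linear combination of the $V_k(q)$ with bounded coefficients. It suffices to estimate each $V_k(q)$ independently, with variance a small constant times $\varepsilon^2$.

Whether the columns of a matrix have a nontrivial nonnegative linear dependence is determined by the signs of its minors. Indeed, such a dependence of minimal support is supported on a minimal dependent set of columns. The minors identify these sets, and Cramer's rule gives the signs of the coefficients. The sign of a minor is a test in which $L$ is a coordinate projection. So the existence of such a dependence is an orientation kernel.

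The condition $q\in\operatorname{conv}(z_1,\dots,z_k)$ is equivalent to such a dependence among
$$-(q,1),\ (z_1,1),\dots,(z_k,1)\in\mathbb R^{d+1}.$$
Theorem 3 with $\ell=d$ gives the first bound in (1).

It is also equivalent to such a dependence among $z_1-q,\dots,z_k-q\in\mathbb R^d$. For each $q$ separately, apply Theorem 3 to the translated data, with $\ell=d-1$ and a single dummy query. This gives the second bound in (1). ∎

### A.6 Proof of Theorem 4

By affine invariance we may assume the distribution is $N(0,I)$. In this section the points are indexed in sampling order, and $\Delta_i$ denotes the gap of $x_i$. Let $x_*$ be the point of least norm, and put $u_i=\min(|x_i|^2,1)$.

*Population depth.* Let $Y_0,\dots,Y_d$ be independent standard Gaussian vectors, and let $D(x)=\mathbb P(x\in\operatorname{conv}(Y_0,\dots,Y_d))$. The centroid $\bar Y\sim N(0,I/(d+1))$ is independent of the centered simplex. That simplex has a rotation-invariant law and almost surely contains the origin in its interior. If $\varrho\in(0,\infty)$ is its radial extent in a fixed direction, then $D(x)=\mathbb P(|x-\bar Y|\le\varrho)$.

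The Poisson mixture representation of the noncentral chi-square law gives $D(x)=\phi(|x|^2)$, where
$$\phi(u)=\sum_{k\ge0}e^{-cu}\frac{(cu)^k}{k!}a_k,\qquad c=\frac{d+1}2,\qquad a_k=\mathbb P\big(\chi^2_{d+2k}\le(d+1)\varrho^2\big).$$
Here the chi-square variable is independent of $\varrho$. The $a_k$ strictly decrease, so $\phi'$ is continuous and negative on $[0,\infty)$. Let $c_0=\min_{[0,1]}|\phi'|>0$.

*Fluctuations.* Let $U_i$ be the depth of $x_i$ with respect to the other $n-1$ points. Then
$$\mu_i=\frac{d+1}n+\Big(1-\frac{d+1}n\Big)U_i.$$
Given $x_i=x$, the variable $U_i$ is a U-statistic with mean $D(x)$. Its first projection is $g_x(y)=\mathbb P(x\in\operatorname{conv}(y,Y_1,\dots,Y_d))$.

If the $Y_a$ had law $N(x,I)$, this probability would be $2^{-d}$ for every $y\ne x$. The reason, as in Wendel (1962), is that almost surely exactly one choice of signs puts $x-y$ in the positive hull of $\pm(Y_1-x),\dots,\pm(Y_d-x)$. The total variation distance between $N(x,I)$ and $N(0,I)$ is $O(\min(|x|,1))$. Hence $|g_x(y)-D(x)|=O(\min(|x|,1))$ for $y\ne x$.

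Now apply the decomposition of Hoeffding (1961). A completely degenerate U-statistic of order $k$ has $L^{2s}$ norm $O_s(n^{-k/2})$ times the supremum norm of its kernel. This holds because, in the expansion of its $2s$-th power, a term has mean zero unless every index in it occurs at least twice. The conditional $L^{2s}$ norm of $U_i-D(x_i)$ is therefore $O_s(\sqrt{u_i/n}+1/n)$.

Fix a small $0<\zeta<1/15$ and take $s>1/(2\zeta)$. By Markov's inequality and a union bound, with probability tending to one,
$$|U_i-D(x_i)|\le E_i:=n^\zeta\big(\sqrt{u_i/n}+1/n\big)\quad\text{for all }i.\tag{12}$$
Since $u_*\le u_i$, this implies
$$U_*-U_i\ge c_0(u_i-u_*)-2E_i.\tag{13}$$

*The case $d=2$.* Here $\mathbb P(u_i\le u)=\Theta(u)$ for $0<u\le1$. Let $A=\{i:u_i\le n^{-1+3\zeta}\}$. With probability tending to one,
$$u_*\le n^{-1+\zeta},\qquad|A|\le n^{4\zeta},\qquad\sum_{i\notin A}u_i^{-2}\le n^2.$$
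The last two bounds follow from Markov's inequality, as the expectations are $O(n^{3\zeta})$ and $O(n^{2-3\zeta})$.

Uniformly for $i\notin A$, both $u_*$ and $E_i$ are $o(u_i)$. So (13) gives $\Delta_i\ge c_0u_i/2$ for large $n$. Using this $A$ in (2) yields
$$\Psi=O(n^{1+4\zeta}\log n+n^{1+2\gamma}),$$
which is $O(n^{1+\eta})$ for small $\zeta$ and $\gamma$.

For the lower bound on $T$, (12) gives
$$\max_iU_i\le\phi(0)+\max_i(E_i-c_0u_i)=\phi(0)+O(n^{2\zeta-1}).$$
With probability tending to one, $\Omega(\sqrt n)$ points have $u_i\le n^{-1/2}$. By (12), each of them has $U_i\ge\phi(0)-O(n^{-1/2})$, and hence gap $O(n^{-1/2})$. Each contributes $\Omega(n)$ to $T$.

*The case $d\ge3$.* As $u\to0$, $\mathbb P(u_i\le u)$ is asymptotic to a constant times $u^{d/2}$. So the two smallest $u_i$, multiplied by $n^{2/d}$, converge in law to a pair of variables that are almost surely positive and distinct. With probability tending to one, therefore,
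$$u_*\ge n^{-2/d-\zeta},\qquad u_i-u_*\ge n^{-\zeta}u_i\quad\text{for all }i\ne*.$$
Then $E_i\le2n^{-1/6+3\zeta/2}u_i=o(n^{-\zeta}u_i)$. By (13), $x_*$ is the unique median and $\Delta_i\ge c_0n^{-\zeta}u_i/2$ for $i\ne*$.

Since $\mathbb P(u_i\le u)=O(u^{3/2})$, we have $\mathbb E[u_i^{-2}\mathbf 1\{u_i\ge a\}]=O(a^{-1/2})$ for $0<a\le1$. Take $a=n^{-2/d-\zeta}$. Markov's inequality gives $\sum_iu_i^{-2}\le n^{1+1/d+\zeta}$ with probability tending to one, so $H=O(n^{1+1/d+3\zeta})$.

Finally, $(1+1/d)\cdot d/(d+2)<1$. Thus $H^\theta=O(n)$ for small $\zeta$ and $\gamma$, and taking $A=\emptyset$ gives $\Psi=O(n)$. ∎
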